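# Maxima of Smooth Convex Functions with Provably Fewest Pieces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ε-strict subdifferential of Zhang and Yamada gives inexact difference-of-convex (DC) algorithms a computable stopping test, provided that the first convex component $g$ is a maximum of $p$ smooth convex functions. We ask which functions have such a representation and how small $p$ can be. For pieces with $L$-Lipschitz gradients, the least $p$ is the chromatic number of a graph defined by the ε-subdifferential of $g$, up to a factor 2 in $L$. This number is a global quantity: we exhibit a function on $\mathbb R^3$ that never has more than four active pieces but has no finite representation. Adding an arbitrarily small quadratic to both DC components removes this obstruction. After the shift, any representation with at most $p$ simultaneously active pieces can be replaced by one with $p$ pieces in total. In particular, $n+1$ pieces suffice for a generic finite maximum on $\mathbb R^n$. We characterize the least number of pieces after the shift exactly, determine the order of the curvature that the reduction costs, and show that a topological obstruction can remain.

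**Keywords:** DC programming, ε-strict subdifferential, piecewise smooth function, chromatic number, convex extension

## 1. Introduction

A DC program has the form
$$(\mathrm{DCP})\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x):=g(x)-h(x),$$
where, in this paper, $g,h:\mathbb R^n\to\mathbb R$ are convex. Proximal linearized methods choose $u_k\in\partial h(x_k)$ and apply an inner solver to
$$(\mathrm{PP})\qquad \underset{z\in\mathbb R^n}{\text{minimize}}\ \ g(z)-\langle u_k,z-x_k\rangle+\frac1{2\lambda}\|z-x_k\|^2 .$$

Zhang and Yamada [1] showed that a convergent inner solver may never pass a stopping test based on $\partial g$. Their algorithm tPLDCA uses the ε-subdifferential instead. To make the test computable, they require [1, Assumption 5] that
$$(\mathrm{MAX})\qquad g=\max\{g_1,\dots,g_p\},\qquad g_1,\dots,g_p\ \text{smooth and convex}.$$
They then work with the *ε-strict subdifferential*, the convex hull of the gradients of the ε-active pieces. This polytope also appears in classical minimax methods [2], and the structure (MAX) is imposed on $h$ in [3].

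The ε-strict subdifferential lies between $\partial g(x)$ and $\partial_\epsilon g(x)$. Unlike these two sets, it depends on the chosen representation, whose size $p$ bounds its number of vertices. This raises the question: *which convex functions admit (MAX), and with how few pieces?*

To our knowledge, the least number of pieces has not been studied. Zhang and Sra [4] and Lin and Zhang [5] analyse algorithms for piecewise smooth functions, taking the number of smooth regions as given. The closest mathematical results concern extension and approximation. Taylor et al. [6] and Azagra and Mudarra [7,8] characterized the data that one smooth convex function can interpolate, and Daniilidis et al. [9] gave an explicit interpolant. Greene and Wu [10] and Azagra [11] approximated convex functions by smooth convex ones. For (MAX), two further problems arise: each interpolant must stay below $g$, and the data must be divided among as few interpolants as possible.

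We prove the following, where $g_\mu:=g+\frac\mu2\|\cdot\|^2$.

**(a)** For every convex $g$, the least number of pieces with $L$-Lipschitz gradients is a chromatic number, up to a factor 2 in $L$ (Theorem 4.4). It can be infinite even if at most four pieces are active at each point (Example 3.2).

**(b)** For every $\mu>0$, the least number of pieces of $g_\mu$ equals the least multiplicity of a locally finite closed cover on whose members $\partial g$ has continuous selections (Theorem 5.4). Hence $g_\mu$ admits (MAX) exactly when $g$ is piecewise smooth, and generically $n+1$ pieces suffice. The ε-strict subdifferential gives a dimension-free bound on the curvature of the new pieces (Theorem 5.7).

**(c)** For polyhedral $g$, we find the order in $\mu$ of the optimal curvature for every number of pieces (Theorem 6.1). We also show that if $g$ is *locally* a maximum of two pieces, then $g_\mu$ needs $\Theta(n)$ pieces in the worst case (Theorem 6.2).

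Sec. 2 fixes the setting and Sec. 3 gives the motivating counterexample. Secs. 4, 5 and 6 prove (a), (b) and (c). Sec. 7 returns to tPLDCA, and Sec. 8 concludes.

## 2. Preliminaries

### 2.1. Notation

*Smooth* means continuously differentiable, and *$L$-smooth* means that the gradient is $L$-Lipschitz. The chromatic number of a graph $\Gamma$ is $\chi(\Gamma)\in\mathbb N\cup\{\infty\}$. The *multiplicity* of a family of sets is the supremum, over all points, of the number of members containing the point. A *selection* of $\partial g$ on $E$ is a map $v$ on $E$ with $v(x)\in\partial g(x)$.

Let $V(g)$ be the set of gradients of $g$ at its points of differentiability, which have full measure. For $v=\nabla g(y)$, put
$$\ell_v(x):=g(y)+\langle v,x-y\rangle,\qquad e_g(x,v):=g(x)-\ell_v(x)\ge0 .$$
The function $\ell_v$ depends only on $v$, and $v\in\partial_\epsilon g(x)$ if and only if $e_g(x,v)\le\epsilon$.

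Let $\partial_Bg(x)\subset\partial g(x)$ be the set of all limits of $\nabla g(y_k)$ with $y_k\to x$, and set $b(g):=\sup_x\#\partial_Bg(x)$. Clearly $b(g_\mu)=b(g)$.

We use two known results.

**Proposition 2.1** ([12, Thm. 18.15]). *Let $L>0$. A convex $G:\mathbb R^n\to\mathbb R$ is $L$-smooth if and only if $\frac L2\|\cdot\|^2-G$ is convex. In that case, for all $x,y$,*
$$G(x)\ge G(y)+\langle\nabla G(y),x-y\rangle+\tfrac1{2L}\|\nabla G(x)-\nabla G(y)\|^2 .$$

**Proposition 2.2** (Greene–Wu [10]; see also [11, Sec. 1]). *Let $U\subset\mathbb R^n$ be open, let $m:U\to\mathbb R$ be locally strongly convex, and let $\delta:U\to(0,\infty)$ be continuous. Then some locally convex $G\in C^\infty(U)$ satisfies $|G-m|\le\delta$.*

### 2.2. Problem Setup

**Definition 2.3.** A *representation* of $g$ is a family $(g_i)_{i\in J}$, $J\subset\mathbb N$, of smooth convex functions $g_i\le g$ on $\mathbb R^n$ such that the sets $\{g_i=g\}$ form a locally finite cover of $\mathbb R^n$. As in [1], put
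$$I_\epsilon(x):=\{i\in J\mid g_i(x)\ge g(x)-\epsilon\},\qquad \hat\partial_\epsilon g(x):=\operatorname{Conv}\{\nabla g_i(x)\mid i\in I_\epsilon(x)\}.$$
Indices in $I_0(x)$ are *active* at $x$. Let $P(g)$ be the least size of a finite representation, and $P_L(g)$ the least size of one with $L$-smooth pieces. Each is $\infty$ if there is no such representation.

Thus (MAX) says that $P(g)<\infty$.

**Lemma 2.4.** *If $(G_c)_{c=1}^p$ is a representation of $g$, then $\partial_Bg(x)\subset\{\nabla G_1(x),\dots,\nabla G_p(x)\}$ for every $x$. Hence $P(g)\ge b(g)$.*

*Proof.* If $g$ is differentiable at $y$ and $c$ is active there, then $y$ minimizes $g-G_c$, so $\nabla g(y)=\nabla G_c(y)$. Given $y_k\to x$, pass to a subsequence with a common active index. ∎

The next lemma shows that the quadratic in $g_\mu$ can be borrowed from the proximal term.

**Lemma 2.5.** *Let $0<\mu<1/\lambda$ and $1/\lambda':=1/\lambda-\mu$. The decompositions $f=g-h=g_\mu-h_\mu$ have the same critical points, that is, points where the two subdifferentials intersect. The objectives of (PP) for $(g,u_k,\lambda)$ and for $(g_\mu,u_k+\mu x_k,\lambda')$ differ by a constant.*

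*Proof.* Both subdifferentials at $x$ are translated by $\mu x$. Moreover,
$$\tfrac\mu2\|z\|^2-\mu\langle x_k,z-x_k\rangle=\tfrac\mu2\|z-x_k\|^2+\tfrac\mu2\|x_k\|^2 .\qquad∎$$

## 3. Rigidity Issue of Affine Pieces

One might expect $P(g)$ to be controlled by the number of pieces that are active simultaneously. This fails for maxima of affine functions.

Let $(\ell_i)_{i\in J}$ be a representation by affine functions with slopes $a_i$. Call it *irredundant* if each $i$ is the only active index at some point $y_i$. Its *contact graph* $H$ has vertex set $J$, and two indices are adjacent if they are active at a common point.

**Proposition 3.1.** *For an irredundant affine representation, $P(g)\ge\chi(H)$.*

*Proof.* Let $(G_c)_{c=1}^p$ be a representation. Give $i$ a colour $c$ with $G_c(y_i)=g(y_i)$. Since $g=\ell_i$ near $y_i$, we have $\nabla G_c(y_i)=a_i$, and so $G_c\ge\ell_i$ everywhere.

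Suppose that $i\ne j$ both have colour $c$ and are both active at $x$. Then $\ell_i$ and $\ell_j$ both support $G_c$ at $x$. Differentiability forces $\ell_i=\ell_j$, contrary to irredundancy. ∎

The following example adapts the classical construction of neighbourly polytopes from the moment curve [13].

**Example 3.2.** On $\mathbb R^3$, let
$$g(x):=\max_{t\in\{2,4,8,\dots\}}\ell_t(x),\qquad \ell_t(x):=\frac{x_1}{t}+\frac{x_2}{t^2}+\frac{x_3}{t^3}-t .$$
This is a representation, because $\ell_t\to-\infty$ uniformly on bounded sets. Any two slopes are at distance less than 1. As $(x,s)$ ranges over $\mathbb R^3\times\mathbb R$, the polynomial
$$Q(t):=t^3\bigl(s-\ell_t(x)\bigr)=t^4+st^3-x_1t^2-x_2t-x_3$$
ranges over all monic quartics.

Given indices $t',t''$, possibly equal, the choice $Q(t)=(t-t')^2(t-t'')^2$ gives a point whose active set is exactly $\{t',t''\}$. So the representation is irredundant and $H$ is complete. By Proposition 3.1, $P(g)=\infty$. Likewise, the maximum of the first $N$ pieces has $P=N$.

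Now take any $x$ and $s=g(x)$, and suppose that $I_\epsilon(x)$ contains five indices $t_1,\dots,t_5$. Then $0\le Q(t_j)\le\epsilon t_j^3$, and $|t_j-t_l|\ge t_j/2$ for $l\ne j$. Comparing leading coefficients in Lagrange's formula gives
$$1=\sum_j\frac{Q(t_j)}{\prod_{l\ne j}(t_j-t_l)}\le16\epsilon\sum_j\frac1{t_j}<16\epsilon .$$
Hence $\#I_{1/16}(x)\le4$ for every $x$.

We will see in Example 5.8 that $P(g_\mu)=4$ for every $\mu>0$.

## 4. A Colouring Characterization via the ε-Subdifferential

In this section $g$ is any finite convex function.

**Definition 4.1.** For $L>0$, the *conflict graph* $\Gamma_L(g)$ has vertex set $V(g)$. Two gradients $v,v'$ are adjacent if, for some $x$,
$$\|v-v'\|^2>4L\bigl(e_g(x,v)+e_g(x,v')\bigr).$$

In other words, $v\in\partial_\epsilon g(x)$ and $v'\in\partial_{\epsilon'}g(x)$ conflict when they are more than $2\sqrt{L(\epsilon+\epsilon')}$ apart. We show that smooth pieces correspond to independent sets of this graph.

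### 4.1. From Pieces to Independent Sets

**Proposition 4.2.** *Let $G\le g$ be convex and $L$-smooth. The gradients of $g$ at points where $G=g$ form an independent set of $\Gamma_L(g)$.*

*Proof.* If $v=\nabla g(y)$ and $G(y)=g(y)$, then $\nabla G(y)=v$. By Proposition 2.1,
$$e_g(x,v)\ge G(x)-\ell_v(x)\ge\tfrac1{2L}\|\nabla G(x)-v\|^2 .$$
For two such gradients and any $x$,
$$\|v-v'\|^2\le2\|\nabla G(x)-v\|^2+2\|\nabla G(x)-v'\|^2\le4L\bigl(e_g(x,v)+e_g(x,v')\bigr).\qquad∎$$

### 4.2. From Independent Sets to Pieces

The function constructed next is a dual form of the sup–inf convolution used in [9]. The new point is that independence keeps it below $g$.

**Proposition 4.3.** *Let $W\neq\emptyset$ be independent in $\Gamma_L(g)$. There is a convex $2L$-smooth function $G$ with $\ell_v\le G\le g$ for all $v\in W$.*

*Proof.* Let $\pi$ range over the finitely supported probability vectors on $W$. Write
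$$\bar v_\pi:=\sum_v\pi_vv,\qquad \operatorname{Var}\pi:=\sum_v\pi_v\|v-\bar v_\pi\|^2=\frac12\sum_{v,v'}\pi_v\pi_{v'}\|v-v'\|^2 ,$$
and define
$$F(x,\pi):=\sum_v\pi_v\ell_v(x)+\frac{\operatorname{Var}\pi}{4L},\qquad G(x):=\sup_\pi F(x,\pi).\tag{1}$$
The function $G$ is convex, and point masses give $G\ge\ell_v$. Independence gives $\operatorname{Var}\pi\le4L\sum_v\pi_ve_g(x,v)$ for every $x$. Hence $F(x,\pi)\le g(x)$ and $G\le g$.

Take $x,x',\pi,\pi'$ and put $d:=\bar v_\pi-\bar v_{\pi'}$. The variance of $(\pi+\pi')/2$ is the average of the two variances plus $\|d\|^2/4$. Therefore
$$F\Bigl(\frac{x+x'}2,\frac{\pi+\pi'}2\Bigr)-\frac{F(x,\pi)+F(x',\pi')}2=\frac{\|d\|^2}{16L}-\frac{\langle d,x-x'\rangle}4\ge-\frac L4\|x-x'\|^2 .$$
Taking suprema shows that $L\|\cdot\|^2-G$ is midpoint convex. It is continuous, hence convex. By Proposition 2.1, $G$ is $2L$-smooth. ∎

### 4.3. The Characterization

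**Theorem 4.4.** *For every convex $g:\mathbb R^n\to\mathbb R$ and every $L>0$,*
$$P_{2L}(g)\le\chi(\Gamma_L(g))\le P_L(g).$$

*Proof.* Given a representation by $p$ pieces that are $L$-smooth, Proposition 4.2 covers $V(g)$ by $p$ independent sets. This proves the right inequality.

Given a finite proper colouring, apply Proposition 4.3 to each colour class. The maximum of the resulting functions equals $g$ wherever $g$ is differentiable, hence everywhere by continuity. This proves the left inequality. ∎

**Example 4.5.** Let $g$ be convex and piecewise linear-quadratic, with $N$ full-dimensional polyhedral cells and Hessians of norm at most $L$. It need not be the maximum of its quadratic pieces, as the Huber function shows. Nevertheless $P_{2L}(g)\le N$.

Indeed, let $v,v'$ be the gradients at points $y,y'$ of one cell with Hessian $A$. Then $(v+v')/2\in\partial g((y+y')/2)$, so $(y+y')/2$ minimizes $e_g(\cdot,v)+e_g(\cdot,v')$. The minimum is
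$$\tfrac14\langle A(y-y'),y-y'\rangle\ge\tfrac1{4L}\|v-v'\|^2 .$$
Thus each cell gives an independent set.

**Proposition 4.6.** *Suppose that $\mathbb R^n$ is covered by $p$ sets, on each of which $\partial g$ has a $K$-Lipschitz selection. Then, for $\mu>0$, we have $P_L(g_\mu)\le p$ with $L=2(K+\mu)^2/\mu$.*

*Proof.* Let $w=\nabla g_\mu(y)$ and $w'=\nabla g_\mu(y')$, with $y,y'$ in the same set. Then $\|w-w'\|\le(K+\mu)\|y-y'\|$. By strong convexity, for every $x$,
$$e_{g_\mu}(x,w)+e_{g_\mu}(x,w')\ge\frac\mu2\bigl(\|x-y\|^2+\|x-y'\|^2\bigr)\ge\frac\mu4\|y-y'\|^2\ge\frac{\|w-w'\|^2}{2L}.$$
So $\chi(\Gamma_{L/2}(g_\mu))\le p$, and Theorem 4.4 applies. ∎

## 5. Reduction of Pieces by the Proximal Term

In Proposition 3.1, a piece that touches $g$ inside a cell agrees with $g$ on the whole cell. For $g_\mu$ this is no longer so, and the colour may change within a cell. We now use this freedom.

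### 5.1. Colouring with Changes inside Cells

The next lemma uses the idea of Madow's systematic sampling [14]: lay intervals end to end and mark equally spaced points.

**Lemma 5.1.** *Let $(E_i)_{i\in J}$, $J\subset\mathbb N$, be closed subsets of $\mathbb R^n$. Let $t_i:\mathbb R^n\to[0,1]$ be continuous with $t_i=1$ on $E_i$, and suppose that at most $p$ of the $t_i$ are positive at each point. Then there are closed sets $E_{i,c}$ with $E_i=\bigcup_{c=1}^pE_{i,c}$ such that*
$$i\ne j,\quad x\in E_{i,c},\quad y\in E_{j,c}\quad\Longrightarrow\quad\max_l|t_l(x)-t_l(y)|\ge\frac1{p(p+1)}.\tag{2}$$
*In particular, $E_{i,c}\cap E_{j,c}=\emptyset$ for $i\neq j$.*

*Proof.* Put $s_i:=\sum_{l<i}t_l$, $\eta:=\frac1{2(p+1)}$ and $\alpha_c:=\frac{cp}{p+1}$. Define the closed sets
$$E_{i,c}:=\{x\in E_i\mid s_i(x)+\eta\le\alpha_c\le s_i(x)+1-\eta\}.$$
For $x\in E_i$ we have $s_i(x)+1\le p$. So the interval $[s_i(x)+\eta,\,s_i(x)+1-\eta]$ lies in $(0,p)$. Its length is $p/(p+1)$, so it contains some $\alpha_c$ with $1\le c\le p$. Hence the $E_{i,c}$ cover $E_i$.

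Let $i<j$, $x\in E_{i,c}$ and $y\in E_{j,c}$. Then $s_j(x)\ge s_i(x)+1\ge\alpha_c+\eta$, while $s_j(y)\le\alpha_c-\eta$. Thus
$$\sum_{l<j}\bigl(t_l(x)-t_l(y)\bigr)\ge\frac1{p+1}.$$
At most $p$ terms are positive, which gives (2). ∎

### 5.2. The Exact Number of Pieces

We need a counterpart of Proposition 4.3 for continuous selections. It is a variant, with an obstacle, of the $C^1$ convex extension theorem in [8].

**Proposition 5.2.** *Let $\mu>0$, and let $E\ne\emptyset$ be a closed set on which $\partial g$ has a continuous selection. Then some smooth convex $G\le g_\mu$ equals $g_\mu$ on $E$.*

*Proof.* Let $w$ be a continuous selection of $\partial g_\mu$ on $E$. For $y\in E$, put
$$T_y(x):=g_\mu(y)+\langle w(y),x-y\rangle,\qquad R_y(x):=T_y(x)+\tfrac\mu4\|x-y\|^2 .$$
Strong convexity gives
$$R_y(x)\le g_\mu(x)-\tfrac\mu4\|x-y\|^2.\tag{3}$$
Let $m:=\sup_{y\in E}R_y$ and $\delta:=\frac\mu4\operatorname{dist}(\cdot,E)^2$. Then $m$ is strongly convex, $m=g_\mu$ on $E$, and
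$$T_y+\delta\le m\le g_\mu-\delta\qquad(y\in E).\tag{4}$$

(I) We show that $m$ is differentiable at each $x\in E$. By (3) and continuity in $y$, the supremum defining $m(z)$ is attained at some $y_z\in E$. Since $R_{y_z}(z)\ge R_x(z)$, (3) gives
$$\tfrac\mu4\|z-y_z\|^2\le g_\mu(z)-R_x(z)\to0\qquad(z\to x).$$
So $y_z\to x$, and the subgradient $\nabla R_{y_z}(z)\in\partial m(z)$ tends to $w(x)$. The claim follows from
$$\langle w(x),z-x\rangle\le m(z)-m(x)\le\langle\nabla R_{y_z}(z),z-x\rangle .$$

(II) On $\mathbb R^n\setminus E$, take $G$ from Proposition 2.2, and set $G:=m$ on $E$. Then $|G-m|\le\delta$ everywhere. By (I), $G$ is differentiable on $E$ too. By (4), $T_y\le G\le g_\mu$ for all $y\in E$.

(III) The function $G$ has a local affine support at every point: by local convexity off $E$, and by $T_y$ at $y\in E$. Suppose that on some segment, $G$ minus its chord has a positive maximum. At the first maximizer, the local support of this difference has slope zero. The difference is then constant nearby, a contradiction. So $G$ is convex, and a differentiable convex function is smooth. ∎

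**Definition 5.3.** A *selection cover* for $g$ is a locally finite cover of $\mathbb R^n$ by closed sets, on each of which $\partial g$ has a continuous selection. Let $\kappa(g)$ be the least multiplicity of a selection cover, or $\infty$ if there is none.

**Theorem 5.4.** *For every convex $g:\mathbb R^n\to\mathbb R$ and every $\mu>0$,*
$$P(g_\mu)=\kappa(g).$$

*Proof.* If $(G_c)_{c=1}^p$ represents $g_\mu$, the sets $\{G_c=g_\mu\}$ form a selection cover, with selections $\nabla G_c(x)-\mu x$. So $\kappa(g)\le P(g_\mu)$.

Conversely, let $(E_i)$ be a selection cover of finite multiplicity $p$ by nonempty sets. It is countable, by local finiteness. Define
$$r(x):=\min\Bigl\{1,\ \inf_{\#I=p+1}\ \max_{i\in I}\operatorname{dist}(x,E_i)\Bigr\},\qquad t_i(x):=\max\Bigl\{0,\ 1-\frac{\operatorname{dist}(x,E_i)}{r(x)}\Bigr\}.$$
The function $r$ is 1-Lipschitz. It is positive, because a small ball about $x$ meets only those $E_i$ that contain $x$. So each $t_i$ is continuous and equals 1 on $E_i$. By the definition of $r$, at most $p$ of the $t_i$ are positive at each point.

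Apply Lemma 5.1 and put $F_c:=\bigcup_iE_{i,c}$. This is a locally finite union of disjoint closed sets. Hence $F_c$ is closed, and the given selections combine into a continuous selection on it. The sets $F_1,\dots,F_p$ cover $\mathbb R^n$. Applying Proposition 5.2 to the nonempty ones gives a representation of $g_\mu$ with at most $p$ pieces. ∎

**Remark 1.** If two convex functions differ by a smooth function, they have the same $\kappa$. Also $\kappa\le P$, as in the first part of the proof. So no smooth shift of the DC decomposition gives fewer pieces than the quadratic one. Moreover, $P(g)=\kappa(g)$ whenever $g$ is strongly convex.

**Corollary 5.5.** *Let $\mu>0$.*

*(a) If $g$ has a representation with at most $p$ active indices at each point, then $P(g_\mu)\le p$.*

*(b) Let $g_1,\dots,g_N$ be smooth and convex. For almost every $\beta\in\mathbb R^N$, the function $g=\max_i(g_i+\beta_i)$ satisfies $P(g_\mu)\le n+1$. The bound $n+1$ cannot be improved.*

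*(c) $P(g_\mu)<\infty$ if and only if $g$ is piecewise smooth, that is, there are finitely many smooth functions $f_i$ on $\mathbb R^n$, not necessarily convex, with $g(x)\in\{f_i(x)\}_i$ for all $x$.*

*(d) If $g$ has a representation whose active gradients at each point are pairwise distinct, then $P(g_\mu)=b(g)$.*

*Proof.* (a) The sets $\{g_i=g\}$ form a selection cover.

(b) If distinct indices $i_0,\dots,i_{n+1}$ are active at one point, then $(\beta_{i_0}-\beta_{i_l})_{l=1}^{n+1}$ lies in the image of the smooth map $(g_{i_l}-g_{i_0})_{l=1}^{n+1}:\mathbb R^n\to\mathbb R^{n+1}$. This image is a null set, so (a) applies for almost every $\beta$. For sharpness, $\max\{\beta_0,x_1+\beta_1,\dots,x_n+\beta_n\}$ has $b=n+1$ for every $\beta$.

(c), (d) Let $f_i$ be smooth functions whose sets $A_i:=\{f_i=g\}$ form a locally finite cover, and let $E_i$ be the closure of the interior of $A_i$. Every ball is covered by finitely many of the closed sets $A_i$, so the union of their interiors is dense. By local finiteness, the $E_i$ cover $\mathbb R^n$. On $E_i$ we have $\nabla f_i(x)\in\partial_Bg(x)$. Hence $(E_i)$ is a selection cover.

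This proves sufficiency in (c). Necessity follows by subtracting the quadratic from each piece. In (d), distinct gradients imply that $(E_i)$ has multiplicity at most $b(g)$, and Lemma 2.4 gives the reverse inequality. ∎

For semialgebraic functions there is a pointwise criterion.

**Corollary 5.6.** *Let $g$ be semialgebraic and $\mu>0$. Then $P(g_\mu)<\infty$ if and only if $\partial_Bg(x)$ is finite for every $x$.*

*Proof.* Necessity is Lemma 2.4. For sufficiency, let $Z$ be the set where $g$ is not differentiable. It is semialgebraic and has empty interior. Identify $\mathbb R^n$ with the open unit ball through $x\mapsto x/\sqrt{1+\|x\|^2}$. By [15, Thm. 9.2.1], the closed ball has a finite semialgebraic triangulation in which $Z$ and the sphere are unions of open simplices.

The open $n$-simplices give finitely many open sets $S_i\subset\mathbb R^n\setminus Z$ whose closures cover $\mathbb R^n$. Each $x\in\overline{S_i}$ has a decreasing basis of bounded neighbourhoods $U_l$ with $U_l\cap S_i$ connected. Since $\nabla g$ is continuous on $S_i$ and bounded on bounded sets,
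$$\bigcap_l\overline{\nabla g(U_l\cap S_i)}$$
is a decreasing intersection of nonempty compact connected sets. It is therefore a nonempty connected subset of the finite set $\partial_Bg(x)$, hence a single point. So $\nabla g$ extends continuously from $S_i$ to $\overline{S_i}$, and these closures form a finite selection cover. ∎

### 5.3. Curvature of the New Pieces

The next bound involves neither the dimension nor the number of original pieces.

**Theorem 5.7.** *Suppose that $g$ has a representation with $L_0$-smooth pieces and that, for some $\epsilon,D>0$ and all $x$,*
$$\#I_\epsilon(x)\le p,\qquad\operatorname{diam}\hat\partial_\epsilon g(x)\le D .$$
*Then, for every $\mu>0$, we have $P_L(g_\mu)\le p$ with*
$$L=\frac{2(K+\mu)^2}{\mu},\qquad K=L_0+(p^2+p+1)\frac{D^2}{\epsilon}.$$

*Proof.* Put $E_i:=\{g_i=g\}$ and $t_i:=\max\{0,\,1-(g-g_i)/\epsilon\}$.

(I) Each $t_i$ is $(D/\epsilon)$-Lipschitz. Indeed, along a line with unit direction $d$, both $t_i$ and $g$ are locally Lipschitz, hence differentiable almost everywhere. Consider such a point $z$. If $t_i(z)=0$, the derivative of $t_i$ vanishes. Otherwise $i\in I_\epsilon(z)$, and the derivative is $\langle\nabla g_i(z)-\nabla g_j(z),d\rangle/\epsilon$ for any $j$ active at $z$.

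(II) For $x\in E_i$ and $y\in E_j$, we claim that
$$\|\nabla g_i(x)-\nabla g_j(y)\|\le\Bigl(L_0+\frac{D^2}\epsilon\Bigr)\|x-y\|+D.\tag{5}$$
Divide $[x,y]$ into $\lfloor D\|x-y\|/\epsilon\rfloor+1$ equal steps, each shorter than $\epsilon/D$. Choose an active index at each division point, starting with $i$ and ending with $j$. By (I), each chosen index is ε-active at the next point. So a step of length $s$ changes the chosen gradient by at most $L_0s+D$. Summing gives (5).

(III) Apply Lemma 5.1. By (2) and (I), points $x\in E_{i,c}$ and $y\in E_{j,c}$ with $i\ne j$ satisfy $\|x-y\|\ge\epsilon/(p(p+1)D)$. For such points, the right side of (5) is at most $K\|x-y\|$. Hence the selection equal to $\nabla g_i$ on $E_{i,c}$ is $K$-Lipschitz on $\bigcup_iE_{i,c}$. Proposition 4.6 completes the proof. ∎

**Example 5.8.** In Example 3.2 we may take $p=4$, $\epsilon=1/16$, $D=1$ and $L_0=0$, so that $K=336$. Thus $g_\mu$ is a maximum of four convex functions that are $2(336+\mu)^2/\mu$-smooth, although $P(g)=\infty$.

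Four pieces are necessary. The quartic $(t-2)(t-4)(t-8)(t-16)$ gives a point with four active indices. Their cells are convex with nonempty interior, so $b(g)\ge4$.

## 6. Sharpness

### 6.1. The Trade-off between Pieces and Curvature

Let $g$ have an irredundant representation by $N<\infty$ affine functions, with contact graph $H$. Its cells are convex with nonempty interior, so $b(g)=\max_x\#I_0(x)$ and $b(g)\le\chi(H)\le N$. Define
$$\Lambda(p,\mu):=\inf\{L>0\mid P_L(g_\mu)\le p\}.$$

**Theorem 6.1.** *We have $P(g)=\chi(H)$ and $P(g_\mu)=b(g)$ for $\mu>0$. As $\mu\downarrow0$, the following holds with constants depending on $g$.*

| number of pieces | $\Lambda(p,\mu)$ |
|---|---|
| $p<b(g)$ | $\infty$ |
| $b(g)\le p<\chi(H)$ | $\Theta(1/\mu)$ |
| $\chi(H)\le p<N$ | $\Theta(1)$ |
| $p\ge N$ | $\mu$ |

*Proof.* We use the fact that a polyhedral convex function that is bounded below attains its infimum.

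(I) We have $V(g)=\{a_1,\dots,a_N\}$. The infimum of $e_g(\cdot,a_i)+e_g(\cdot,a_j)=2g-\ell_i-\ell_j$ is zero for adjacent $i,j$ and positive for nonadjacent $i\neq j$. So $\Gamma_L(g)=H$ for large $L$. Theorem 4.4 and Proposition 3.1 give $P_{2L}(g)=P(g)=\chi(H)$ for such $L$. Corollary 5.5(d) gives $P(g_\mu)=b(g)$, and hence the first row.

(II) We prove the upper bounds. Adding $\frac\mu2\|\cdot\|^2$ to the pieces from (I) handles the third row, and adding it to the affine pieces handles the fourth. For the second row, let $\#I=b(g)+1$. The function $\sum_{i\in I}(g-\ell_i)$ is positive everywhere, so its infimum is positive. Hence, for small $\epsilon>0$, we have $\#I_\epsilon(x)\le b(g)$ for all $x$. Theorem 5.7 gives $\Lambda=O(1/\mu)$.

(III) We prove the lower bounds. Suppose that $P_L(g_\mu)\le p$. Comparing growth at infinity gives $L\ge\mu$, which settles the fourth row.

By Theorem 4.4, $\Gamma_L(g_\mu)$ has a proper $p$-colouring. Its vertices include $w_i:=\nabla g_\mu(y_i)=a_i+\mu y_i$, whose mutual distances are at least some fixed $\delta>0$ for small $\mu$. If $i\neq j$ and $w_i,w_j$ have the same colour, then for all $x$,
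$$\frac{\delta^2}{4L}\le(2g-\ell_i-\ell_j)(x)+\frac\mu2\bigl(\|x-y_i\|^2+\|x-y_j\|^2\bigr).$$
If $p<N$, some pair has the same colour, and $x=0$ gives $1/L=O(1)$. If $p<\chi(H)$, some pair adjacent in $H$ has the same colour. Taking for $x$ a fixed point where both are active gives $1/L=O(\mu)$. ∎

In particular, the factor $1/\mu$ in Theorem 5.7 is necessary.

**Remark 2.** If $n=2$ and $b(g)\le3$, then cells that meet share an edge, so $H$ is planar. The four colour theorem gives $P(g)\le4$, whereas $P(g_\mu)\le3$. Both bounds are attained by $\max\{1,x_1,x_2,-x_1-x_2\}$.

### 6.2. A Topological Obstruction

Corollary 5.5(a) starts from one global family of pieces. If representations exist only locally, the number of pieces can grow with the dimension.

**Theorem 6.2.** *(a) If every point has a ball about it on which $g$ is a maximum of at most $m$ smooth convex functions, then $P(g_\mu)\le(n+1)m$ for all $\mu>0$.*

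*(b) For every $n$, some convex $g$ on $\mathbb R^n$ is locally a maximum of two $C^\infty$ convex functions and satisfies $P(g_\mu)\ge\lfloor n/2\rfloor+1$ for all $\mu\ge0$.*

*Proof.* (a) Since $\mathbb R^n$ has covering dimension $n$, the cover by these open balls has a locally finite closed refinement of multiplicity at most $n+1$ [16]. Split each member into at most $m$ closed sets according to the active piece. The result is a selection cover of multiplicity at most $(n+1)m$, and Theorem 5.4 applies.

(b) For $n\le3$, take $g(x)=|x_1|$. Otherwise put $k:=\lfloor n/2\rfloor-1$. Every smooth $d$-manifold embeds in $\mathbb R^{2d}$ [17], so $\mathbb{RP}^{k+1}$ has a $C^\infty$ embedding in $\mathbb R^n$. Lift it to an even immersion $\Phi:S^{k+1}\to\mathbb R^n$. Let $S^k$ be the equator, let $o$ be a pole, and let $M:=\Phi(S^k)$, an embedded copy of $\mathbb{RP}^k$.

For $a\in S^k$, the vector
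$$\frac d{dt}\Phi(a\cos t+o\sin t)\Big|_{t=0}$$
is odd in $a$ and is not tangent to $M$. Let $\nu(a)$ be its component normal to $M$, scaled to unit length. Then $\nu$ is $C^\infty$ and $\nu(-a)=-\nu(a)$.

Let $U$ be a tubular neighbourhood of $M$ with nearest-point map $\Pi$. Choose $\omega\in C_c^\infty(U)$ with $\omega\ge0$ and $\omega=1$ near $M$. Define
$$\psi(x):=\omega(x)\,\bigl|\langle\nu(a),x-\Pi(x)\rangle\bigr|,\qquad\text{where }\Phi(a)=\Pi(x),$$
and $\psi:=0$ outside $U$. The value does not depend on the choice between $a$ and $-a$.

Locally $\psi=|\varphi|$, where $\varphi$ is the same expression without the absolute value, for a smooth local choice of $a$. The function $\varphi$ is $C^\infty$ and is determined up to sign. Since $\omega$ has compact support, $\|\nabla^2\varphi\|$ is bounded by one constant $C$. So $g:=\psi+\frac C2\|\cdot\|^2$ is locally the maximum of the two convex functions $\frac C2\|\cdot\|^2\pm\varphi$. In particular, $g$ is convex.

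At $\Phi(a)$ we have $\varphi=0$ and $\nabla\varphi=\pm\nu(a)$. Hence
$$(C+\mu)\Phi(a)+\nu(a)\in\partial_Bg_\mu(\Phi(a))\qquad(a\in S^k).$$
Let $(G_c)_{c=1}^p$ represent $g_\mu$. By Lemma 2.4, the closed sets
$$B_c:=\{a\in S^k\mid\nabla G_c(\Phi(a))=(C+\mu)\Phi(a)+\nu(a)\}$$
cover $S^k$. None contains an antipodal pair, since $\Phi$ is even while $\nu$ is odd and nonzero. By the Lusternik–Schnirelmann theorem [18, Thm. 2.1.1], every cover of $S^k$ by $k+1$ closed sets has a member containing such a pair. Therefore $p\ge k+2$. ∎

This function has $b(g)=2$. So the formula $P(g_\mu)=b(g)$ of Corollary 5.5(d) fails for general piecewise smooth functions.

## 7. Consequences for the Implementation of tPLDCA

Suppose that $\kappa(g)<\infty$. By Theorem 5.4, the decomposition $f=g_\mu-h_\mu$ satisfies Assumption 5 of [1]. By Lemma 2.5, it has the same critical points as $g-h$, and an inner solver for the original subproblems also solves the new ones.

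Hence, under the remaining assumptions of [1], Algorithm 3 of that paper applies to every piecewise smooth convex $g$. Its stopping test uses a polytope with at most $\kappa(g)$ vertices, at every point and for every tolerance. For a generic finite maximum, this is at most $n+1$. Our constructions establish that the new pieces exist; we do not claim that they are cheaper to evaluate than the old ones.

**Remark 3.** The upper semicontinuity stated in [1, Thm. 5.5] fails for $g(x)=\max\{x,-x\}$, since $\operatorname{dist}(0,\hat\partial_1g(x))$ is 0 at $x=1/2$ and 1 for $x>1/2$. Termination of the inner loop is unaffected. It only requires $\operatorname{dist}(v,\hat\partial_\epsilon g(z))\to0$ as $z\to\bar z$ for $v\in\partial g(\bar z)$, which is [1, Prop. 5.4].

## 8. Conclusion

For pieces with Lipschitz gradients, the least size of a representation is a chromatic number determined by the ε-subdifferential, up to a factor 2 in the Lipschitz constant. After any quadratic shift, the least number of smooth pieces is exactly the multiplicity $\kappa(g)$, which is at most $n+1$ for generic finite maxima. For polyhedral functions, going below the chromatic number of the contact graph costs curvature of order $1/\mu$. We have not determined whether the factor 2 in Theorem 4.4 is optimal, nor the exact worst case in Theorem 6.2, which for $m=2$ lies between $\lfloor n/2\rfloor+1$ and $2n+2$.
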